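\documentclass[]{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amsmath, amssymb, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}

\title{On Pairwise Fair Flows and the Anonymous, Continuous, Consistent Core Selections of Convex Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A two-person standard selects a core element in every superadditive two-person game, continuously and without regard to the names of the players. A core element of a larger game is fair for the standard if every pair of players is paid according to it in their Davis--Maschler reduced game. The nucleolus and the egalitarian allocation of a convex game arise in this way. In this paper we determine all standards for which a fair core element exists in every reward-penalty-selection game with real weights. They correspond one-to-one to the lower semicontinuous functions $W\colon\R\to[0,\infty]$, where $W\equiv0$ gives the egalitarian allocation and $W\equiv\infty$ the nucleolus. For each of them a fair core element exists in every game with a non-empty core, and it is unique in convex games. This classifies the anonymous, continuous and consistent core selections on convex games, without any invariance or monotonicity axiom. The classification extends to players of different types, provided that each type may occur arbitrarily often. For one type and rational piecewise linear~$W$, the fair core element of a convex game can be computed in oracle-polynomial time.
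\end{abstract}

\section{Introduction}
Suppose that a manufacturer has divided its net profit among the suppliers of its raw materials, and that two of the suppliers meet to check the outcome. They leave all other payments as they are and ask whether their joint payment has been split in the way they would have split it themselves, given what each of them could earn with other partners. They might think it right to share the surplus over these outside options equally. They might prefer payments that are as equal as the outside options permit, or some compromise. For which of these views is there always a division that passes the check for all pairs at once?

Gr\"af, Heller and Krumke~\cite{GHK} model the manufacturer by a \emph{reward-penalty-selection game} (RPS game). They prove that these games are convex and that their core elements are given by flows, and they ask for flow descriptions of payment vectors with further fairness properties. One approach bounds the differences between flow values (cf.~\cite{HK}). The pairwise check gives another. It depends only on the payments $p_i,p_j$ and on the \emph{margins} $\lambda_{ij},\lambda_{ji}$, where $\lambda_{ij}$ is the amount that can be sent from $i$ to $j$ in the residual graph. In the language of game theory, we ask which two-person standards have an extension that is \emph{consistent} in the sense of Davis and Maschler~\cite{DM}.

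Two answers are classical. Equal sharing of the surplus leads to the prekernel (cf.~\cite{Peleg}), which in a convex game consists of the nucleolus alone (cf.~\cite{MPS,Schmeidler}). Payments that are as equal as possible lead to the egalitarian allocation (cf.~\cite{DR,Dutta}). Non-symmetric variants of both have been studied (cf.~\cite{Orshan,Hokari02,Hokari05}). The closest earlier work known to us is due to Yanovskaya~\cite{YanJoint,Yan}. She finds the extendable anonymous standards under an additional invariance axiom, self-covariance, and within the core these are the two classical ones. For the narrower problem of dividing an amount according to claims, Young~\cite{Young} described all symmetric, continuous and consistent rules. This was carried over to players of different types in~\cite{Kaminski}, and consistent extensions to bipartite networks are studied in~\cite{MS}. To our knowledge, no analogue of Young's theorem has been known for convex games.

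We prove such an analogue. Let $W\colon\R\to[0,\infty]$ be lower semicontinuous, and read $W(z)$ as a cap on the margin that a player who earns more than $z$ may keep against a player who earns less. We require of all pairs that
\begin{align*}
\lambda_{ij}<\lambda_{ji}\quad&\Longrightarrow\quad \lambda_{ij}\ge W(z)\text{ for some $z$ with }p_j\le z\le p_i,\\
p_j<z<p_i\quad&\Longrightarrow\quad \lambda_{ij}\le W(z).
\end{align*}
Thus margins are equal unless a cap has been reached, and no cap is exceeded. We show that every game with a non-empty core has a core element with these properties, and that every convex game has exactly one. Conversely, suppose that a continuous, anonymous, core-selecting two-person standard can be met by all pairs in every RPS game with real weights. Then it is of this form for exactly one~$W$. Only existence is assumed here. Uniqueness and continuity in convex games with more than two players are consequences.

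We prove the theorem for players who carry types from a finite or countable set, where each type may occur arbitrarily often. This covers weights and priorities. For a single type it follows that, among the anonymous, continuous and consistent core selections on convex games, only the nucleolus and the egalitarian allocation are invariant under common affine changes of utility, and only the latter is aggregate-monotonic. For a single type and rational piecewise linear $W$ we also give a polynomial time algorithm, based on the ellipsoid method. Such algorithms were known for $W\equiv0$ (cf.~\cite{Fujishige}) and for $W\equiv\infty$ (cf.~\cite{FKK,MSS}).

Section~\ref{sec:def} contains the definitions and the main theorem. Existence and uniqueness are proved in Section~\ref{sec:exist}, and the converse in Section~\ref{sec:char}. In Section~\ref{sec:rules} we turn to consistent rules and their computation. The last section lists some open questions.

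\section{Pairwise Fair Flows}\label{sec:def}

We fix a non-empty, finite or countable set $\Theta$ of \emph{types}. A \emph{game} $(N,v)$ consists of a finite set $N$ of $n$ players, each of whom has a type, and a function $v\colon2^N\to\R$ with $v(\emptyset)=0$. Statements about all games refer to all assignments of types. The usual anonymous setting is the case $|\Theta|=1$. We write $\chi_S$ for the incidence vector of $S$, and $p(S)\coloneqq\sum_{i\in S}p_i$.

For a payment vector $p$, the \emph{slack} of a coalition $S$ and the \emph{margin} of a player $i$ against another player $j$ are
\[
e_p(S)\coloneqq p(S)-v(S),\qquad \lambda_{ij}(p)\coloneqq\min\{e_p(S): i\in S,\ j\notin S\}.
\]
The \emph{core} consists of all $p$ with $e_p\ge0$ and $e_p(N)=0$. For a core element, $\lambda_{ij}$ is the largest amount that $i$ can pass to $j$ without leaving the core. For distinct players we have
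\begin{equation}\label{eq:trans}
\lambda_{ik}\ge\min\{\lambda_{ij},\lambda_{jk}\}.
\end{equation}
The game is \emph{convex} if $v$ is supermodular or, equivalently, $e_p$ is submodular.

The \emph{reduced game} on a non-empty set $U\subseteq N$ at a core element $p$ is given by
\[
v_{U,p}(S)\coloneqq\max_{Q\subseteq N\setminus U}\bigl(v(S\cup Q)-p(Q)\bigr)\qquad(S\subseteq U).
\]
The slack of $S$ at $p|_U$ in this game is $\min_Q e_p(S\cup Q)$. Hence $p|_U$ is a core element with the same margins as before, and $v_{U,p}$ is convex if $v$ is. For $U=\{i,j\}$ the stand-alone values are $p_i-\lambda_{ij}$ and $p_j-\lambda_{ji}$, and the total value is $p_i+p_j$.

\begin{definition}[RPS Games, cf.~\cite{GHK}]
Let $\mathcal A$ and $\mathcal B$ be families of non-empty subsets of $N$, with rewards $a_A\ge0$ and penalties $b_B\ge0$. The associated \emph{RPS game} is
\[
v(S)\coloneqq\sum_{A\in\mathcal A:\,A\subseteq S}a_A-\sum_{B\in\mathcal B:\,B\cap S\ne\emptyset}b_B .
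\]
\end{definition}

The weights in~\cite{GHK} are integers, whereas we allow real numbers throughout. RPS games are convex, and every two-person game with a non-empty core is an RPS game. A \emph{flow} $f$ splits each reward $a_A$ into non-negative parts $f(A,i)$, $i\in A$, and each penalty $b_B$ into non-negative parts $f(i,B)$, $i\in B$. It induces the payments $p_i=\sum_Af(A,i)-\sum_Bf(i,B)$, and the vectors that arise in this way are exactly the core elements (cf.~\cite{GHK}). The \emph{residual graph} of $f$ has a node for each player, reward set and penalty set. For $i\in A$ and $i\in B$, it has edges $(A,i)$ and $(i,B)$ of infinite capacity, an edge $(i,A)$ of capacity $f(A,i)$, and an edge $(B,i)$ of capacity $f(i,B)$.

\begin{lemma}[Margins as Flow Values]
If $f$ induces $p$, then $\lambda_{ij}(p)$ is the value of a maximum $i$-$j$-flow in the residual graph of $f$.
\end{lemma}
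\begin{proof}
Fix the set $S$ of players on the source side of a cut and place the other nodes optimally. A reward set contributes $0$ if $A\subseteq S$, and $\sum_{k\in A\cap S}f(A,k)$ otherwise. A penalty set contributes $0$ if $B\cap S=\emptyset$, and $b_B-\sum_{k\in B\cap S}f(k,B)$ otherwise. The total is $e_p(S)$, and the Max-Flow Min-Cut Theorem gives the claim.
\end{proof}

\begin{definition}[Standards and Fairness]
A \emph{standard} $F$ assigns a core element $F_{\theta\theta'}(v_1,v_2,E)\in\R^2$ to every two-person game with types $\theta,\theta'$, stand-alone values $v_1,v_2$ and total value $E\ge v_1+v_2$. We require that each $F_{\theta\theta'}$ is continuous, and that $F_{\theta'\theta}(v_2,v_1,E)$ is $F_{\theta\theta'}(v_1,v_2,E)$ with its entries exchanged.

A core element $p$ is \emph{$F$-fair} if, for all $i\ne j$, the standard selects $(p_i,p_j)$ in the reduced game on $\{i,j\}$ at $p$. A flow is $F$-fair if its payment vector is.
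\end{definition}

A \emph{benchmark} is a vector $z\in Z\coloneqq[-\infty,\infty]^\Theta$, i.e.\ an income level for each type. With the product topology, $Z$ is compact and metrizable. We order $Z$ componentwise, and for a player $i$ we write $z_i$ for the entry of her type.

\begin{definition}[Cap Functions]
A \emph{cap function} is a lower semicontinuous function $W\colon Z\to[0,\infty]$ such that any two benchmarks with a finite value are comparable. As a normalization, $W$ is $0$ at the two constant benchmarks $-\infty$ and $+\infty$. A core element $p$ \emph{respects} $W$ if the following holds for all $i\neq j$.
\begin{enumerate}
\item[(W1)] If $\lambda_{ij}<\lambda_{ji}$, then $W(z)\le\lambda_{ij}$ for some $z$ with $p_i\ge z_i$ and $p_j\le z_j$.
\item[(W2)] We have $\lambda_{ij}\le W(z)$ for all $z$ with $p_i>z_i$ and $p_j<z_j$.
\end{enumerate}
\end{definition}

For one type, a cap function is just a lower semicontinuous function $\R\to[0,\infty]$, and we recover the conditions from the introduction.

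\begin{theorem}[Classification of Standards]\label{thm:main}
For every cap function $W$, each convex game has exactly one core element $\sigma^W(v)$ that respects $W$, and the restriction $F^W$ of $\sigma^W$ to two-person games is a standard. For an arbitrary standard $F$ the following statements are equivalent.
\begin{enumerate}[(i)]
\item Every RPS game has an $F$-fair flow.
\item Every convex game has exactly one $F$-fair core element.
\item Every game with a non-empty core has an $F$-fair core element.
\item $F=F^W$ for some cap function $W$.
\end{enumerate}
The cap function in (iv) is unique, and a core element is $F^W$-fair if and only if it respects $W$.
\end{theorem}

We give some examples, first with one type. The nucleolus of a convex game is a core element with $\lambda_{ij}=\lambda_{ji}$ for all pairs (cf.~\cite{Schmeidler,MPS}), so it belongs to $W\equiv\infty$. The egalitarian allocation is a core element that Lorenz dominates all others (cf.~\cite{DR}). It therefore has $\lambda_{ij}=0$ whenever $p_i>p_j$, and it belongs to $W\equiv0$. For $W\equiv c$ and $v_1\ge v_2$, the standard $F^W$ pays
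\[
\max\Bigl\{\frac E2,\ v_1+\min\Bigl\{c,\frac{E-v_1-v_2}{2}\Bigr\}\Bigr\}
\]
to the first player. If the types have weights $w_\theta>0$, let $W$ be $0$ on the benchmarks $sw$ with $s\in[-\infty,\infty]$, and $\infty$ elsewhere. Then (W2) says that $p_i/w_i>p_j/w_j$ implies $\lambda_{ij}=0$, which describes the weighted egalitarian allocation (cf.~\cite{Fujishige}).

\section{Existence and Uniqueness}\label{sec:exist}

In this section $W$ is a fixed cap function. We obtain existence by the familiar device of letting a convex penalty become infinitely steep.

\begin{theorem}[Existence]\label{thm:exist}
Every game with a non-empty core has a core element that respects $W$.
\end{theorem}
\begin{proof}
Choose benchmarks $z^1,z^2,\dots$ with finite values such that the points $(z^k,W(z^k))$ are dense in $\{(z,W(z)):W(z)<\infty\}$. For $c\in[-\infty,\infty]$ let $\varphi(x,c)\coloneqq\int_0^x[s>c]\,ds$, where the bracket is $1$ if the condition holds and $0$ otherwise. This function is $1$-Lipschitz in $x$, with right derivative $[x\ge c]$ and left derivative $[x>c]$. For a positive integer $M$, put $\omega_k\coloneqq2^{-k}\exp(-MW(z^k))$ and let $p^M$ minimize
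\[
\frac1M\sum_{S\subseteq N}\exp(-Me_q(S))+\sum_{k\ge1}\omega_k\sum_{i\in N}\varphi(q_i,z^k_i)
\]
over all core elements $q$. Along a subsequence, $p^M$ converges to a core element~$p$.

Consider a pair with $\lambda_{ij}(p)>0$. For large $M$ a small transfer from $i$ to $j$ is feasible at $q=p^M$, so the derivative in this direction is non-negative. Since $[q_j\ge z_j]-[q_i>z_i]=[q_i\le z_i,\,q_j\ge z_j]-[q_i>z_i,\,q_j<z_j]$, this means
\begin{multline}\label{eq:foc}
\sum_{S:\,j\in S,\,i\notin S}\exp(-Me_q(S))+\sum_{k:\,q_i>z_i^k,\,q_j<z_j^k}\omega_k\\
\le\sum_{S:\,i\in S,\,j\notin S}\exp(-Me_q(S))+\sum_{k:\,q_i\le z_i^k,\,q_j\ge z_j^k}\omega_k .
\end{multline}
Let $K\coloneqq\{z:p_i\le z_i,\ p_j\ge z_j\}$, and let $r$ be the smallest of the numbers $\lambda_{ij}(p)$ and $W(z)$, $z\in K$. It exists because $K$ is compact. Fix $r'<r$. For large $M$, all benchmarks in the last sum have $W(z^k)>r'$, since otherwise a limit point would lie in $K$ and have value at most $r'$. Hence the right-hand side of~\eqref{eq:foc} is eventually at most $(2^n+1)\exp(-Mr')$. We compare this bound with the single terms on the left, and let $M\to\infty$ and then $r'\to r$. This gives
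\begin{equation}\label{eq:limit}
\lambda_{ji}(p)\ge r,\qquad\text{and}\qquad W(z)\ge r\ \text{ whenever }p_i>z_i,\ p_j<z_j .
\end{equation}
The second statement is first obtained for the $z^k$, and it extends to all $z$ by density.

If $\lambda_{ji}(p)<\lambda_{ij}(p)$, then \eqref{eq:limit} applies and gives $r<\lambda_{ij}(p)$. So $W(z)=r\le\lambda_{ji}(p)$ for some $z\in K$, which is (W1) for the pair $(j,i)$. If $z$ violates (W2) for the pair $(i,j)$, then \eqref{eq:limit} applies again and gives $r\le W(z)<\lambda_{ij}(p)$. So $W(z')=r$ for some $z'\in K$. But then $z_i<z_i'$ and $z_j>z_j'$, although both benchmarks have finite values. This is a contradiction.
\end{proof}

For uniqueness we decompose the difference of two payment vectors into transfers. The proof uses the usual uncrossing technique for submodular functions.

\begin{lemma}[Decomposition into Transfers]\label{lem:dec}
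Let $p$ be a core element of a convex game, and let $t\ge0$. Let $\delta\in\R^N$ satisfy $\delta(N)=0$, $\delta(S)=0$ whenever $e_p(S)<t$, and $\delta(S)\ge0$ whenever $e_p(S)=t$. Then $\delta$ is a sum of positive multiples of vectors $\chi_{\{j\}}-\chi_{\{i\}}$, called \emph{transfers from $i$ to $j$}, with $\delta_i<0<\delta_j$ and $\lambda_{ij}(p)>t$.
\end{lemma}
\begin{proof}
Write $e=e_p$, and let $L$ be the linear span of $\chi_N$ and all $\chi_S$ with $e(S)<t$. If $e(S),e(T)<t$, then $S\cap T$ or $S\cup T$ has slack less than $t$. As $\chi_{S\cap T}+\chi_{S\cup T}=\chi_S+\chi_T$, we get $\chi_{S\cap T}\in L$ in both cases. So $L$ is closed under componentwise products. Partition $N$ into \emph{blocks}, where two players are in the same block if no set of slack less than $t$ separates them. Every block $C$ has $\chi_C\in L$, and thus $\delta(C)=0$.

A set that splits a block has slack at least $t$. A set $S$ of slack $t$ splits at most one block. Indeed, suppose that it splits $C$ and $C'$. Some $T$ with $e(T)<t$ contains one of them, say $C$, and misses the other. Then $S\cap T$ splits $C$ and $S\cup T$ splits $C'$, which contradicts $e(S\cap T)+e(S\cup T)<2t$.

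Now fix a block $C$ and let $\mathcal X\coloneqq\{S\cap C:e(S)\le t\}$. We have $C\in\mathcal X$, and $\delta(X)\ge0$ for all $X\in\mathcal X$ by the previous paragraph. If $X=S\cap C$ and $Y=T\cap C$ are members with $X\cap Y\ne\emptyset$ and $X\cup Y\ne C$, then $S\cap T$ and $S\cup T$ both split $C$. By submodularity both have slack $t$, so $X\cap Y,X\cup Y\in\mathcal X$.

Let $\mathcal G$ be the family of non-empty intersections of members of $\mathcal X$. Write $G\in\mathcal G$ as $X_1\cap\dots\cap X_k$ with $k\geq1$ minimal. Then the sets $C\setminus X_g$ are pairwise disjoint, and hence $\delta(G)=\sum_g\delta(X_g)\ge0$. If two members $\bigcap_gX_g$ and $\bigcap_hY_h$ of $\mathcal G$ intersect, then their union $\bigcap_{g,h}(X_g\cup Y_h)$ is again in $\mathcal G$. Therefore every union of members of $\mathcal G$ is a disjoint union of members, and $\delta$ is non-negative on it.

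Consider the digraph on $C$ whose edges are the pairs $(i,j)$ with $\lambda_{ij}>t$, and let $U\subseteq C$ be a set that no edge leaves. For each $i\in U$, the intersection of all members of $\mathcal X$ that contain $i$ lies in $U$. Thus $\delta(U)\ge0$. By Gale's theorem~\cite{Gale}, these inequalities and $\delta(C)=0$ imply that the digraph carries a non-negative flow with net inflow $\delta_k$ at each node $k$. We discard its cycles, decompose it into paths from nodes with $\delta_i<0$ to nodes with $\delta_j>0$, and shortcut each path using~\eqref{eq:trans}.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm:unique}
A convex game has exactly one core element $\sigma^W(v)$ that respects $W$. For fixed players it depends continuously on $v$.
\end{theorem}
\begin{proof}
Convex games have non-empty cores, so Theorem~\ref{thm:exist} gives existence. Suppose that $p\ne q$ both respect $W$. Put $\delta\coloneqq q-p$, and let $t$ be the smallest of the numbers $e_p(S)$ and $e_q(S)$ over all $S$ with $\delta(S)\ne0$. By symmetry we may assume that $e_p(T)=t$ for a set $T$ with $\delta(T)\neq 0$. Then $\delta(T)>0$.

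Lemma~\ref{lem:dec} applies to $(p,\delta)$ and to $(q,-\delta)$. We call the resulting transfers $p$-transfers and $q$-transfers. Together they form a circulation. As $\delta(T)>0$, some $p$-transfer leads from a player $i\notin T$ to a player $j\in T$. Then $\lambda_{ji}(p)\le t<\lambda_{ij}(p)$, and (W1) gives a benchmark $z$ with $W(z)\le t$, $p_j\ge z_j$ and $p_i\le z_i$. Let
\[
H\coloneqq\{k\in N:\max\{p_k,q_k\}>z_k\}.
\]
Since $q_j>p_j$ and $q_i<p_i$, the transfer from $i$ to $j$ enters $H$.

On the other hand, take a $p$-transfer from a player $k\in H$ to a player $l$. Then $p_k>q_k$, so $p_k>z_k$. From $\lambda_{kl}(p)>t\ge W(z)$ and (W2) we get $p_l\ge z_l$. Thus $q_l>z_l$ and $l\in H$. The same argument applies to $q$-transfers, with $p$ and $q$ exchanged. So the circulation enters $H$ but does not leave it, which is impossible.

Finally, (W1) and (W2) are preserved under limits of games and core elements. For (W2) this is immediate. For (W1) we pass to a convergent subsequence of benchmarks and use lower semicontinuity. As cores are locally bounded, uniqueness implies continuity.
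\end{proof}

It follows that $F^W$ is a standard. Since margins do not change in reduced games, a core element of any game is $F^W$-fair if and only if it respects $W$. Hence statement (iv) of Theorem~\ref{thm:main} implies (ii) and (iii), and each of these implies~(i).

\section{Characterization of the Standards}\label{sec:char}

In this section $F$ is a standard for which every RPS game has an $F$-fair flow. We construct its cap function.

A \emph{position} is a pair $\xi=(\theta,x)$ of a type and a payment. We put $\xi+s\coloneqq(\theta,x+s)$, and we write $\xi<\xi'$ if $\xi'=\xi+s$ for some $s>0$. For $\xi=(\theta,x)$, $\eta=(\theta',y)$ and $a,b\ge0$, the tuple $(\xi,\eta;a,b)$ is called \emph{fair} if $F_{\theta\theta'}(x-a,y-b,x+y)=(x,y)$. The definition of a standard gives the following facts.
\begin{enumerate}
\item[(F1)] Limits of fair tuples are fair. If $(\xi,\eta;a,b)$ is fair, so is $(\eta,\xi;b,a)$.
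\item[(F2)] If $(\xi,\eta;a,b)$ and $(\xi+s,\eta-s;a+s,b-s)$ are fair, then $s=0$.
\item[(F3)] If $\theta=\theta'$ and $x-a=y-b$, then $(\xi,\eta;a,b)$ is fair if and only if $x=y$.
\end{enumerate}

The first step places a given fair tuple in a large game. As in~\cite{Young}, we replicate players. Here the replicas keep the given tuple in place while further players are added. A \emph{contract} is a triple $c=(\theta,l,h)$ with real numbers $l\le h$. It stands for a player of type $\theta$ whose payment is confined to $[l,h]$.

\begin{lemma}[Profiles]\label{lem:profile}
Let $(\xi,\eta;a,b)$ be fair with $\xi=(\theta_0,x)$, and let $c_0\coloneqq(\theta_0,x-a,x+b)$. There is a function $\pi$, called a \emph{profile} of the tuple, that assigns a payment $\pi(c)\in[l,h]$ to every contract $c=(\theta,l,h)$ such that $\pi(c_0)=x$ and the following holds. Here $\xi_c\coloneqq(\theta,\pi(c))$, $d_c\coloneqq\pi(c)-l$ and $u_c\coloneqq h-\pi(c)$.
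\begin{enumerate}
\item[(P1)] $(\xi_c,\eta;d_c,u_c)$ is fair for all $c$.
\item[(P2)] $(\xi_c,\xi_{c'};\min\{d_c,u_{c'}\},\min\{d_{c'},u_c\})$ is fair for all $c,c'$.
\item[(P3)] $\pi(\theta,l,h)$ is continuous in $(l,h)$.
\item[(P4)] For every position $\zeta$ and every $s\ge0$, some $c$ has $\xi_c=\zeta$ and $d_c+u_c=s$.
\end{enumerate}
\end{lemma}
\begin{proof}
The conditions in (P1) and (P2) are closed, and the product of all intervals $[l,h]$ is compact. So it suffices to satisfy them on a finite set of contracts that contains $c_0$. For $c=c'$, condition (P2) holds by (F3).

Let $y$ be the payment in $\eta$, and let $m\ge2$. We build an RPS game with $m$ \emph{hubs} of the type of $\eta$, with $m$ \emph{leaves} for $c_0$, and with one leaf for each other contract in the finite set. A leaf $k$ for the contract $(\theta,l_k,h_k)$ has type $\theta$. It gets the stand-alone value $l_k$ by a singleton reward or penalty, and it shares a reward $(h_k-l_k)/m$ with each single hub. Let $\Lambda$ be the sum of $h_k-l_k$ over all leaves. The set of all hubs gets the reward $2m\Lambda$. Each hub gets the stand-alone value $\kappa$, which we choose such that $v(N)=m(x+y)$.

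Let $p$ be an $F$-fair core element. Two interchangeable players have equal stand-alone values in their reduced game. By (F3), all hubs thus receive the same payment $y_m$, and all leaves for $c_0$ receive the same payment $x_m$. For a leaf $k$ put $d_k=p_k-l_k$ and $u_k=h_k-p_k$. Then
\[
e_p(S)=\sum_{k\in S}d_k\ \text{ if $S$ contains no hub},\qquad e_p(S)=\sum_{k\notin S}u_k\ \text{ if $S$ contains all hubs}.
\]
In particular $0\le d_k,u_k\le\Lambda$. From $v(N)=m\kappa+2m\Lambda+\sum_kh_k$ we get $y_m\ge\kappa+2\Lambda$. So a coalition with some but not all hubs has slack at least $2\Lambda-\Lambda=\Lambda$. For a hub $g$ and distinct leaves $k,k'$ it follows that
\[
\lambda_{kg}=d_k,\qquad\lambda_{gk}=u_k,\qquad\lambda_{kk'}=\min\{d_k,u_{k'}\}.
\]
Hence (P1) and (P2) hold, with $y_m$ in place of $y$. The leaves for the other contracts receive a bounded total, so $E_m\coloneqq x_m+y_m$ tends to $x+y$ as $m\to\infty$. The reduced game of a leaf for $c_0$ and a hub has the data $(x-a,\,E_m-x-b,\,E_m)$, which tend to $(x-a,\,y-b,\,x+y)$. By the continuity of $F$ we get $(x_m,y_m)\to(x,y)$. A convergent subsequence of the other payments yields (P1) and (P2).

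For $c=(\theta,l,h)$ and $c'=(\theta,l',h')$, the tuple in (P2) belongs to the game with
\begin{equation}\label{eq:pair}
E=\pi(c)+\pi(c'),\qquad v_1=\max\{l,E-h'\},\qquad v_2=\max\{l',E-h\}.
\end{equation}
If $c'\to c$, then $v_1-v_2\to0$. By (F1) and (F3), every limit point of $\pi(c')$ equals $\pi(c)$, which proves (P3). For (P4), let $\zeta=(\theta,w)$ and apply the intermediate value theorem to $l\mapsto\pi(\theta,l,l+s)$ on $[w-s,w]$.
\end{proof}

By applying (P1) and (P4) to a profile of $(\eta,\eta;0,0)$, we obtain one more fact.
\begin{enumerate}
\item[(F4)] For all $\xi,\eta$ and $s\ge0$ there is a fair tuple $(\xi,\eta;a,b)$ with $a+b=s$.
\end{enumerate}

The next lemma is the main source of rigidity. It shows that, once two margins differ, the size of the larger one is irrelevant.

\begin{lemma}[Shape of Fair Tuples]\label{lem:shape}
Let $(\xi,\eta;a,b)$ be fair.
\begin{enumerate}[(i)]
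\item If $a<b$, then $(\xi,\eta;a,b')$ is fair for all $b'\ge a$.
\item If $\xi<\eta$, then $a\ge b$.
\item $(\xi,\eta;\min\{a,r\},\min\{b,r\})$ is fair for all $r\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\xi=(\theta,x)$ and $\eta=(\theta',y)$, and let $\pi$ be a profile of the tuple.
\begin{enumerate}[(i)]
\item Put $l\coloneqq x-a$ and $H\coloneqq\{h>x+a:\pi(\theta,l,h)=x\}$. This set contains $x+b$, and it is closed in $(x+a,\infty)$ by (P3). Let $h\in H$, so that $2x-h<l$. If $h'$ is close to $h$, then $E=x+\pi(\theta,l,h')$ is close to $2x$, and \eqref{eq:pair} gives $v_1=v_2=l$. By (F3) we get $h'\in H$. So $H$ is also open, and $H=(x+a,\infty)$. The claim follows from (P1) for $b'>a$, and from (F1) for $b'=a$.
\item If $a<b$, we can take $b'=a+y-x$ in (i). This contradicts (F3).
\item Let $c\coloneqq(\theta',y-r,y+r)$. If $\pi(c)<y$, then $d_c<u_c$, and if $\pi(c)>y$, then $u_c<d_c$. Both cases contradict (ii) for the tuple in (P1). Thus $\xi_c=\eta$ and $d_c=u_c=r$, and the claim is (P2) for $c_0$ and $c$.\qedhere
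\end{enumerate}
\end{proof}

For $t\ge0$ we write $\xi\to_t\eta$ if there is a fair tuple $(\xi,\eta;a,b)$ with $a>t$.

\begin{lemma}[Margins Above a Level]\label{lem:arrow}
The following statements hold for all $t\ge0$.
\begin{enumerate}[(i)]
\item If $\xi\to_t\eta$, $\xi'\le\xi$ and $\eta'\ge\eta$, then $\xi'\to_t\eta'$.
\item Let $(\xi,\eta;a,b)$ be fair with $a\le t$ and $a<b$. If $\xi'>\xi$ and $\eta'<\eta$, then $\xi'\to_t\eta'$ does not hold.
\item If $\xi\to_t\eta$, $\eta<\eta'$, $\eta'\to_t\zeta$ and $\zeta<\zeta'$, then $\xi\to_t\zeta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}[(i)]
\item Let $(\xi,\eta;a,b)$ be fair with $a>t$. We change one position at a time. For $\xi'<\xi$, take a profile of this tuple and a contract $c$ with $\xi_c=\xi'$ and $d_c+u_c=2t+1$. By (P2) for $c,c_0$ and Lemma~\ref{lem:shape}(ii), we have $d_c\ge\min\{a,u_c\}$. This forces $d_c>t$, and (P1) gives $\xi'\to_t\eta$.

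For $\eta'>\eta$, take a profile of $(\eta,\xi;b,a)$ and a contract $c$ with $\xi_c=\eta'$ and $d_c+u_c=2t+1$. In the same way we get $u_c\ge\min\{d_c,a\}$. So $u_c>t$, and (P1) and (F1) give $\xi\to_t\eta'$.

\item Suppose that $\xi'\to_t\eta'$. For small $s>0$ we also have $\xi'\to_{t+s}\eta'$, and hence $\xi+s\to_{t+s}\eta-s$ by (i). Lemma~\ref{lem:shape}(iii) with $r=a+s$ yields a fair tuple $(\xi+s,\eta-s;a+s,b')$. Put $r'\coloneqq b'+s$.

If $r'\ge a$, then $(\xi,\eta;a,r')$ is fair by Lemma~\ref{lem:shape}(i), which contradicts (F2). If $r'<a$, then $(\xi,\eta;r',r')$ is fair by Lemma~\ref{lem:shape}(iii). Moreover $b'<a+s$, so Lemma~\ref{lem:shape}(i) with the two players exchanged shows that $(\xi+s,\eta-s;r'+s,b')$ is fair. This contradicts (F2) as well.

\item Take a profile of a fair tuple $(\xi,\eta;a,b)$ with $a>t$, and a contract $c$ with $\xi_c=\zeta'$ and $d_c+u_c=2t+1$. The tuple $(\eta,\zeta';u_c,d_c)$ is fair. If $u_c\le t$, then $u_c<d_c$, and (ii) excludes $\eta'\to_t\zeta$. So $\min\{a,u_c\}>t$, and (P2) for $c_0,c$ gives the claim.\qedhere
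\end{enumerate}
\end{proof}

We say that $(\theta,x)$ is \emph{above} a benchmark $z$ if $x>z_\theta$, and \emph{below} it if $x<z_\theta$. The following theorem completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Recovering the Cap Function]
With $\sup\emptyset=0$, let
\[
W(z)\coloneqq\sup\{a:(\xi,\eta;a,b)\text{ is fair, $\xi$ is above $z$, and $\eta$ is below $z$}\}.
\]
Then $W$ is the unique cap function with $F=F^W$.
\end{theorem}
\begin{proof}
For a fixed tuple the condition on $z$ is open, so $W$ is lower semicontinuous. It vanishes at the two constant infinite benchmarks. If $z$ and $z'$ are incomparable, there are a position $\xi$ above $z$ and below $z'$, and a position $\eta$ below $z$ and above $z'$. Every fair tuple $(\xi,\eta;a,b)$ has $a\le W(z)$ and $b\le W(z')$. By (F4), one of these two values is infinite. So $W$ is a cap function.

Every fair tuple satisfies (W2) by the definition of $W$. For (W1), let $(\xi,\eta;a,b)$ be fair with $a<b$. Define
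\[
U\coloneqq\{\zeta:\xi'\to_a\zeta\text{ for some }\xi'>\xi\},\qquad z_\theta\coloneqq\inf\{w:(\theta,w)\in U\},
\]
where $\inf\emptyset=\infty$. By (F3) every $\xi'>\xi$ lies in $U$, so $\xi$ is not below $z$. By Lemma~\ref{lem:arrow}(ii) no $\eta'<\eta$ lies in $U$, so $\eta$ is not above $z$. Suppose that $W(z)>a$. Then $\rho\to_a\zeta$ for some $\rho$ above $z$ and some $\zeta$ below $z$. By the definition of $z$, there are $\rho_0<\rho$ and $\xi'>\xi$ with $\xi'\to_a\rho_0$. Lemma~\ref{lem:arrow}(iii) shows that every $\zeta'>\zeta$ lies in $U$, although $\zeta$ is below $z$. This contradiction proves (W1). Thus $F$ respects $W$ in every two-person game, and $F=F^W$ by Theorem~\ref{thm:unique}.

Now let $V$ be any cap function with $F=F^V$. Condition (W2) gives $W\le V$. Let $0\le r<V(z)$. We show that $W(z)>r$. The set $K\coloneqq\{z':V(z')\le r\}$ is a compact chain. It contains the two constant infinite benchmarks, but not $z$. If some member of $K$ is incomparable with $z$, let both $z^-$ and $z^+$ be this member. Otherwise let $z^-$ be the largest member with $z^-\le z$, and $z^+$ the smallest member with $z^+\ge z$. In both cases we can choose $\xi$ above $z$ and below $z^+$, and $\eta$ below $z$ and above $z^-$.

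Each $z'\in K$ satisfies $z'\ge z^+$ or $z'\le z^-$, so $\xi$ is below $z'$ or $\eta$ is above $z'$. By (W1) for $V$, no fair tuple $(\xi,\eta;a,b)$ has both $a\le r$ and $a<b$. By (F4) there is one with $a+b=2r+1$, and it must have $a>r$. Hence $W(z)>r$.
\end{proof}

\section{Consistent Rules and Their Computation}\label{sec:rules}

A \emph{rule} on a class of games selects a core element in each of them. It fulfills \emph{anonymity} (AN) if it commutes with renamings of the players that preserve types, and \emph{continuity} (CONT) if it is continuous on two-person games. It fulfills \emph{consistency} (CONS) if, whenever it selects $p$, it selects $(p_i,p_j)$ in each two-person reduced game at $p$.

\begin{corollary}[Classification of Rules]\label{cor:rules}
A rule on all convex games, or on all RPS games, fulfills (AN), (CONT) and (CONS) if and only if it equals $\sigma^W$ for a cap function $W$, which is then unique. On convex games, every such rule is continuous for any number of players and consistent for reduced games of any size.
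\end{corollary}
\begin{proof}
By (AN) and (CONT), the rule restricts to a standard $F$. By (CONS), it selects $F$-fair core elements, so Theorem~\ref{thm:main} applies. Conversely, $\sigma^W$ is anonymous and continuous by Theorem~\ref{thm:unique}. If $p=\sigma^W(v)$, then $p|_U$ respects $W$ in the convex game $v_{U,p}$, and thus $p|_U=\sigma^W(v_{U,p})$.
\end{proof}

From now on there is only one type. A rule is \emph{affinely invariant} if replacing $v(S)$ by $\alpha v(S)+\beta|S|$, with $\alpha>0$ and $\beta\in\R$, replaces each $p_i$ by $\alpha p_i+\beta$. It is \emph{aggregate-monotonic} if no payment decreases when only $v(N)$ is raised.

\begin{corollary}[The Two Classical Rules]
Consider the rules on convex games with one type that fulfill (AN), (CONT) and (CONS).
\begin{enumerate}[(i)]
\item The nucleolus and the egalitarian allocation are the only affinely invariant ones.
\item The egalitarian allocation is the only aggregate-monotonic one.
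\end{enumerate}
\end{corollary}
\begin{proof}
\begin{enumerate}[(i)]
\item The transformed vector respects $W$ in the transformed game if and only if $p$ respects $z\mapsto W(\alpha z+\beta)/\alpha$ in the original game. As cap functions are unique, invariance means that this function equals $W$ for all $\alpha$ and $\beta$. This holds exactly for $W\equiv0$ and $W\equiv\infty$.
\item On convex games the egalitarian allocation is aggregate-monotonic (cf.~\cite{CLS}), and the nucleolus is not~\cite{Hokari00}. Take two convex games that witness the latter fact. If $W\not\equiv0$, there are $r>0$ and $\beta\in\R$ with $W>r$ in a neighborhood of $\beta$. Transform both games with this $\beta$ and a small $\alpha>0$. Their nucleoli then have all payments in that neighborhood, and their margins are symmetric and at most $r$. So they respect $W$, and $\sigma^W$ is not aggregate-monotonic.\qedhere
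\end{enumerate}
\end{proof}

For example, the average of the two classical standards is affinely invariant and differs from both. Hence some RPS game has no fair flow for this compromise.

We call $W$ \emph{rational piecewise linear} if it is given by finitely many rational breakpoints, by its rational or infinite values at these points, and by a rational affine function or the constant $\infty$ on each remaining interval. Our algorithm splits the game recursively, as is done for the nucleolus in~\cite{MPS,MSS}. The new part is finding the coalition at which to split.

\begin{theorem}[Computation]
Let there be one type, and let a rational piecewise linear cap function $W$ be part of the input. Then $\sigma^W(v)$ can be computed in polynomial time for RPS games with rational weights. It can be computed in oracle-polynomial time for rational convex games that are given by a value oracle and a unary bound on the encoding length of the values.
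\end{theorem}
\begin{proof}
It suffices to prove the second statement. We use the following facts from~\cite{GLS}. Submodular functions can be minimized in oracle-polynomial time. For a rational polytope with a separation oracle and inequalities of polynomial encoding length, one can optimize linear functions and find a point in the relative interior in oracle-polynomial time.

Let $p\coloneqq\sigma^W(v)$ and $n\ge2$. Call $S$ \emph{proper} if $\emptyset\ne S\ne N$, and let $t$ be the smallest slack of a proper coalition at $p$. We find either $p$ itself or a proper coalition of slack $t$, and in the second case we recurse. Put $\mu\coloneqq v(N)/n$. For $s\ge0$ let
\begin{align*}
C(s)&\coloneqq\{q:q(N)=v(N),\ e_q(S)\ge s\text{ for all proper }S\},\\
P(s)&\coloneqq\{q\in C(s):W(z)\ge s\text{ whenever }\min_iq_i<z<\max_iq_i\}.
\end{align*}
Separation over $C(s)$ takes one submodular minimization per ordered pair of players.
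\begin{enumerate}[(i)]
\item \emph{Computing $t$.} We claim that $t=\max\{s:P(s)\ne\emptyset\}$. By (W2) we have $p\in P(t)$. Suppose that $q\in P(s)$ with $s>t$, and decompose $q-p$ by Lemma~\ref{lem:dec}. A proper coalition $T$ with $e_p(T)=t$ has $q(T)>p(T)$, so some transfer from $i$ to $j$ enters it. Then $\lambda_{ji}(p)\le t<\lambda_{ij}(p)$. By (W1) there is a $z$ with $W(z)\le t$ and $q_i<p_i\le z\le p_j<q_j$, which contradicts $q\in P(s)$.

A vector $q\in C(s)$ lies in $P(s)$ if and only if all its entries lie between
\[
\sup\{z\le\mu:W(z)<s\}\qquad\text{and}\qquad\inf\{z\ge\mu:W(z)<s\}.
\]
Regard $\mu$ as a breakpoint. List $0$ and the finite values and one-sided limits of $W$ at the breakpoints as $s_0<s_1<\dots<s_m$. On each interval $(s_k,s_{k+1}]$, and on $(s_m,\infty)$, each of the two bounds is affine in $s$ or constantly infinite. For each interval we maximize $s$ over its closure by a linear program in $(q,s)$ with these bounds, and we keep the optimum if it exceeds the left endpoint. Then $t$ is the largest value kept, or $0$ if there is none.

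\item \emph{Finding a coalition of slack $t$.} If $z\in\R$ and $W(z)\le t$, then $p$ minimizes the convex function $g_z(q)\coloneqq\sum_i|q_i-z|$ over $C(t)$. To see this, decompose $q-p$ by Lemma~\ref{lem:dec}. No player both gives and receives, so the derivative of $g_z$ at $p$ in the direction $q-p$ is the sum of the derivatives along the transfers. A transfer from $i$ to $j$ has a negative derivative only if $p_j<z<p_i$, and (W2) excludes this.

Let $z^-\le\mu\le z^+$ be the nearest points of $[-\infty,\infty]$ on either side of $\mu$ at which $W\le t$. Let $R$ be the polytope of all points that minimize $g_z$ over $C(t)$ for each finite $z\in\{z^-,z^+\}$. It contains $p$. We compute a point $q$ in its relative interior. If $e_q(T)=t$ for a proper coalition $T$, then this equation holds on all of $R$, and hence $e_p(T)=t$.

Otherwise $q$ is a local, and thus global, minimizer of these functions $g_z$ on the hyperplane $q(N)=v(N)$. The minimum there is $n|\mu-z|$, and it is attained only if the numbers $q_i-z$ do not take both signs. So $z^-\le q_i\le z^+$ for all $i$. If $W(\mu)\le t$, then $z^-=z^+=\mu$ and $g_\mu(p)=g_\mu(q)=0$, so we have found $p=q$. If $W(\mu)>t$, then $z^-<\mu<z^+$, and we move $q$ slightly towards $(\mu,\dots,\mu)$. All proper slacks stay above $t$, and the entries now lie in a compact interval on which $W>t$. By lower semicontinuity, $P(s)\ne\emptyset$ for some $s>t$. By (i), this case does not occur.

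\item \emph{Splitting.} Let $T$ be proper with $e_p(T)=t$. Then we know $p(T)$ and $p(N\setminus T)$. For $S\subseteq T$ and $Q\subsetneq N\setminus T$, we have
\[
e_p(S\cup Q)+t\ge e_p(S)+e_p(T\cup Q)\ge e_p(S)+t .
\]
For $S\subseteq N\setminus T$ and $\emptyset\ne Q\subseteq T$, we have
\[
e_p(S\cup Q)+t\ge e_p(S\cup T)+e_p(Q)\ge e_p(S\cup T)+t .
\]
So for $U\in\{T,N\setminus T\}$, only $Q=\emptyset$ and $Q=N\setminus U$ are needed in the definition of $v_{U,p}$. We recurse on these two convex games, which is correct by Corollary~\ref{cor:rules}. There are at most $n-1$ splits. By induction, each game in the recursion is a reduced game of $v$ at $p$ in which $Q$ ranges over the unions of some disjoint sets with known total payments. Thus each of its values takes one submodular minimization.

\item \emph{Encoding lengths.} All numbers passed on in the recursion are sums of entries of $p$, so it remains to bound the encoding length of $p$. Consider the following affine functions of $q$: the slacks $e_q(S)$, the entries $q_i$, the affine pieces of $W$ evaluated at the $q_i$, the breakpoints, and the finite values of $W$ at the breakpoints. Whether $q$ is a core element that respects $W$ depends only on how these numbers compare. By Theorem~\ref{thm:unique}, $p$ is therefore the only solution of those equations between them that hold at $p$, since nearby solutions would give the same comparisons. Cramer's rule yields a polynomial bound.\qedhere
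\end{enumerate}
\end{proof}

\section{Conclusion and Outlook}
We determined the continuous, core-selecting two-person standards that all pairs of players can meet simultaneously. The answer is the same for RPS games with real weights, for convex games, and for all games with a non-empty core. Each such standard is described by a cap on margins, and in RPS games these margins are residual flow values. For one type, the egalitarian allocation and the nucleolus belong to the smallest and the largest cap.

Our proof uses that every type may occur arbitrarily often, and the statement changes without this assumption. If two particular players have priority over all others, they can settle between themselves by any standard. A classification for players who cannot be replicated has to account for such pairs, and we leave it open. We also have not treated standards that are discontinuous or that leave the core. Finally, our algorithm relies on the ellipsoid method, and it would be interesting to compute $\sigma^W$ for RPS games with a small number of maximum flow computations instead.

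\end{document}
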